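# Sharp Limits of Class-wise Calibration for the Top Label and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class models are often calibrated one class at a time, although their decisions rest on the top label. The taxonomy of Gruber and Buettner originally stated that class-wise calibration implies top-label calibration, and this was later withdrawn. We determine how badly the implication fails and what restores it. With $n$ classes, the worst top-label error of a class-wise calibrated model is exactly $(n-2)/(n-1)$. We then consider models that are calibrated on every set of $k$ classes. Their accuracy exceeds their mean confidence by at most $1/\lfloor (k+1)^2/4\rfloor$, and no smaller constant is valid for all $n$. Their worst top-label error over all $n$ has order $k^{-2}$. In contrast, the worst canonical $L^2$ error equals $\sqrt{1-1/n}$ for every $k\le n-2$.

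## 1 Introduction

A classifier's probabilities are useful only if they agree with observed frequencies. Checking this for the whole probability vector takes exponentially many samples in the number of classes [9]. Practitioners therefore check each class separately [2, 3], or check the confidence of the predicted label [4].

Gruber and Buettner [1] organized the resulting errors into a taxonomy. Their original version placed class-wise calibration above top-label calibration. The revised version withdraws this implication [1, Appendix D.2] and leaves the two branches unconnected. One might hope that the implication still holds approximately, or that it returns when a few classes are inspected jointly. We show that the first hope fails and that the second holds at a rate independent of the number of classes.

Our **contributions** are as follows.

- We find the worst top-label error under class-wise calibration for every $n$. Such a model can be almost always right with confidence $1/(n-1)$, or almost always wrong with confidence close to $1/2$.
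- We introduce **$k$-wise calibration errors**, which lie between the class-wise and canonical errors. We prove dimension-free inequalities that replace the withdrawn implication, and we construct matching examples.
- We show that, over all $n$, $k$-wise calibration fixes exactly $k-1$ moments of the position of the true label in the sorted prediction.
- We raise the separation $0.49\sqrt{1-1/(n-1)}$ of [1, Proposition 3.2] to its optimal value $\sqrt{1-1/n}$, even under $(n-2)$-wise calibration.

## 2 Related Work

We first fix notation, then review the known relations and the tools that we borrow.

### 2.1 Calibration errors

Let $\mathcal P_n$ be the probability simplex on $[n]=\{1,\dots,n\}$. For a model $f\colon\mathcal X\to\mathcal P_n$ and a target $Y\in[n]$, write $F=f(X)$. Order the classes by
$$i\succ j \iff F_i>F_j,\ \text{ or }\ F_i=F_j \text{ and } i<j.$$
The top label $C$ is the first class in this order. Put
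$$\mathrm{ACC}=\mathbb P(Y=C),\qquad \mathrm{CONF}=\mathbb E F_C,\qquad a(v)=\mathbb P(Y=C\mid F_C=v).$$
As in [1], the canonical, class-wise and top-label errors are given by
$$\mathrm{CE}_p^p=\mathbb E\|F-\mathbb P_{Y\mid F}\|_p^p,\qquad \mathrm{CWCE}_p^p=\sum_j\mathbb E|F_j-\mathbb P(Y=j\mid F_j)|^p,\qquad \mathrm{TCE}_p^p=\mathbb E|F_C-a(F_C)|^p.$$
A model is *class-wise calibrated* if $\mathrm{CWCE}_1=0$. The ECE is the binned version of $\mathrm{TCE}_1$, and the Brier score is $\mathrm{BS}=\mathbb E\|F-e_Y\|_2^2$. For every binning and $1\le p\le2$, Jensen's inequality gives
$$|\mathrm{ACC}-\mathrm{CONF}|\le \mathrm{ECE}\le\mathrm{TCE}_p\le\mathrm{TCE}_2\le\mathrm{CE}_2\le\sqrt{\mathrm{BS}};\tag{1}$$
compare [1, Theorem 3.1].

Suprema below range over joint laws of $(F,Y)$. All our examples have finite support, so they can be realized with any surjective $f$.

### 2.2 Known separations

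Vaicenavicius et al. [5] gave an uncalibrated model that is both class-wise and top-label calibrated. Proposition 3.2 of [1] is a quantitative version. A class-wise calibrated model that is not top-label calibrated appears in [6, footnote 2], and [1] credits another to Chen et al. (2024). Resin, Yang and Gneiting [7] give the complete diagram of implications among the standard notions. To our knowledge, the largest possible size of these failures has not been determined.

Our $k$-wise condition is an instance of the calibration lenses of [5]. Low-degree multicalibration [8] is a related hierarchy, which restricts the polynomial degree of the tests. We restrict the number of coordinates that a test may read.

### 2.3 Moment problems and hidden order

Our upper bounds use the polynomial method familiar from approximate inclusion–exclusion [10] and from the moment approach to $k$-wise independence [11].

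Our main construction uses random ordered tuples whose subtuples have almost the same law. These were constructed by Gravin, Sun and Tang [12]. We include a short existence proof by Ramsey's theorem, in the spirit of [13]. Turning approximate local constraints into exact ones by a small correction follows an idea of [14]. The facts on quadrature are classical [16, 17].

## 3 Theoretical analysis of class-wise calibration

This section measures the failure of the withdrawn implication. All proofs are in Appendix C.

**Theorem 3.1.** *Let $n\ge3$ and $1\le p\le2$, and fix any binning. Over class-wise calibrated models with $n$ classes,*
$$\sup(\mathrm{ACC}-\mathrm{CONF})=\sup\mathrm{ECE}=\sup\mathrm{TCE}_p=\frac{n-2}{n-1},\qquad \sup(\mathrm{CONF}-\mathrm{ACC})=\frac12.$$

With 1000 classes, every class-wise reliability diagram can thus be perfect while the ECE exceeds $0.998$. The same example shows that the class-wise error can miss almost the entire benefit of recalibration, even with unlimited test data.

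**Corollary 3.2.** *For $n\ge3$ and $\varepsilon>0$, there are a class-wise calibrated model $f$ and a temperature scaling map $h$ with*
$$\mathrm{CE}_2^2(f)\ge\frac{n-2}{n-1}-\varepsilon\qquad\text{and}\qquad \mathrm{CE}_2^2(h\circ f)\le\varepsilon.$$

The extremal examples have nearly tied probabilities. To examine whether this matters, say that a model has *margin* $R>1$ if almost surely $F_C\ge RF_j$ for all $j\ne C$.

**Proposition 3.3.** *Fix $R>1$. Over class-wise calibrated models with $n$ classes and margin $R$,*
$$\sup(\mathrm{ACC}-\mathrm{CONF})=1-(1+o(1))\frac{\log R}{\log n}\qquad(n\to\infty).$$

A margin therefore slows the approach to total failure but does not prevent it. This leads us to strengthen the calibration condition itself.

## 4 $k$-wise calibration errors

We now let each calibration check inspect $k$ classes.

**Definition 4.1.** A model is **$k$-wise calibrated** if
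$$\mathbb P(Y=j\mid F_S)=F_j\qquad\text{for all } S\subseteq[n] \text{ with } |S|\le k \text{ and all } j\in S.$$
Its **$k$-wise calibration error** is
$$\mathrm{CWCE}^{(k)}=\sum_{j,i_1,\dots,i_{k-1}\in[n]}\mathbb E\Big[F_{i_1}\cdots F_{i_{k-1}}\,\big|F_j-\mathbb P(Y=j\mid F_j,F_{i_1},\dots,F_{i_{k-1}})\big|\Big].$$

The weights correspond to drawing the $k-1$ additional classes from the prediction. The error vanishes for $k$-wise calibrated models, and
$$\mathrm{CWCE}_1=\mathrm{CWCE}^{(1)}\le\mathrm{CWCE}^{(2)}\le\dots\le\mathrm{CE}_1.\tag{2}$$
At $k=n-1$, the condition is canonical calibration.

The top label depends on all $n$ coordinates. Our main result shows that a bounded number of coordinates nevertheless suffices to control its calibration. Set
$$\lambda_k=\frac1{\lfloor (k+1)^2/4\rfloor}.$$

**Theorem 4.2.** *For all $n\ge2$ and $k\ge1$, every model satisfies*
$$\mathrm{ACC}-\mathrm{CONF}\le\lambda_k+k2^{k-1}\mathrm{CWCE}^{(k)},\qquad \mathrm{TCE}_1\le\frac{12}{k^2}+k2^{k-1}\mathrm{CWCE}^{(k)}.$$
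*Conversely, over $k$-wise calibrated models with $n$ classes,*
$$\sup(\mathrm{ACC}-\mathrm{CONF})\ge\lambda_k-\frac1{\lfloor n/2\rfloor}.$$
*If $n\ge12(k+2)^2+2$, then also $\sup(\mathrm{CONF}-\mathrm{ACC})\ge 1/(9(k+2)^2)$.*

Taking suprema over $n$ as well, $k$-wise calibrated models satisfy
$$\sup(\mathrm{ACC}-\mathrm{CONF})=\lambda_k,\qquad \frac4{(k+1)^2}\le\sup\mathrm{ECE}\le\sup\mathrm{TCE}_1\le\frac{12}{k^2}.$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | 19 |
|---|---|---|---|---|---|---|---|
| Worst $\mathrm{ACC}-\mathrm{CONF}$ | $1$ | $1/2$ | $1/4$ | $1/6$ | $1/9$ | $1/30$ | $1/100$ |

The number $\lambda_k$ is the largest possible atom at zero of a law on $[0,1]$ whose first $k-1$ moments are those of the uniform law. The next theorem explains why this moment problem appears. Let
$$M_j=\sum_{i\succ j}F_i,\qquad V=M_Y+\xi F_Y,$$
where $\xi$ is uniform on $[0,1]$ and independent of $(F,Y)$. The variable $V$ is the position of the true label in the sorted prediction. It is uniform under canonical calibration.

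**Theorem 4.3.** *Fix $k\ge1$ and let $n$ vary. The weak closure of the laws of $V$ under $k$-wise calibrated models consists exactly of the laws $\nu$ on $[0,1]$ with*
$$\int t^i\,d\nu(t)=\frac1{i+1}\qquad(1\le i\le k-1).\tag{3}$$

**Example 4.4.** Before any conformal adjustment, the adaptive prediction set of [15] at level $1-\alpha$ has coverage $\mathbb P(V\le1-\alpha)$. Under class-wise calibration, a nominal 99% set can have coverage arbitrarily close to zero: take $\nu=\delta_1$. Under $2$-wise calibration, the infimum of the coverage of a nominal 90% set is $4/9$. Markov's inequality gives this bound, and laws with atoms at $0$ and just above $0.9$ approach it.

Finally, these gains for the top label do not extend to the canonical error.

**Proposition 4.5.** *Let $1\le k\le n-2$. Over $k$-wise calibrated models with $n$ classes and $\mathrm{TCE}_1=0$,*
$$\sup\mathrm{CE}_2=\sqrt{1-1/n}.$$

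The case $k=1$ is the optimal form of [1, Proposition 3.2]. As we recall it, an earlier version of [1] stated a bound of this size, which the revised version replaces by the smaller one.

## 5 Conclusion

Class-wise calibration allows a top-label error of $(n-2)/(n-1)$. Checking $k$ classes jointly reduces the worst error to order $k^{-2}$ for any number of classes, with the exact constant $\lambda_k$ for underconfidence. The worst canonical error does not improve until $k=n-1$.

Some questions remain. For $k\ge2$, our bounds on the worst $\mathrm{TCE}_1$ differ by a factor that tends to three. We have not optimized the coefficient $k2^{k-1}$, and our margin result covers only $k=1$. All statements concern population errors.

## References

1. S. G. Gruber and F. Buettner. Better uncertainty calibration via proper scores for classification and beyond. NeurIPS, 2022. Revised version, arXiv:2203.07835.
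2. B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. KDD, 2002.
3. M. Kull et al. Beyond temperature scaling: Obtaining well-calibrated multiclass probabilities with Dirichlet calibration. NeurIPS, 2019.
4. C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. ICML, 2017.
5. J. Vaicenavicius et al. Evaluating model calibration in classification. AISTATS, 2019.
6. T. Silva Filho et al. Classifier calibration: A survey on how to assess and improve predicted class probabilities. *Machine Learning*, 2023.
7. J. Resin, L. Yang and T. Gneiting. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.
8. P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. COLT, 2022.
9. P. Gopalan, L. Hu and G. N. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.
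10. N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
11. I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
12. N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. FOCS, 2023.
13. S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.
14. N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
15. Y. Romano, M. Sesia and E. Candès. Classification with valid and adaptive coverage. NeurIPS, 2020.
16. G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.
17. M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

## A Overview

Appendix B collects notation. Appendix C.1 proves two lemmas for the upper bounds and two for the examples. The remaining subsections prove the results in order.

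## B Notation

The *rank* of class $j$ is $\#\{i:i\succ j\}$, so $C$ has rank $0$ and $M_C=0$.

For $j\ne C$, let $I_j=[M_j-F_j,M_j]$. If $i$ immediately precedes $j$, then $F_j\le F_i$ and hence $I_j\subseteq[M_i,M_j]$. Therefore
$$\text{the intervals } I_j,\ j\ne C,\ \text{lie in } [0,1] \text{ and have disjoint interiors.}\tag{4}$$

The Legendre polynomials on $[0,1]$ are
$$L_s(t)=\sum_{l=0}^s(-1)^l\binom sl^2t^l(1-t)^{s-l}.\tag{5}$$
They are orthogonal, $\int_0^1L_s^2=1/(2s+1)$, and $L_s$ has $s$ simple roots in $(0,1)$.

For finitely supported signed measures, $\|\cdot\|$ is the $\ell^1$ norm.

## C Proofs

### C.1 Helpers

By the duality of $L^1$ and $L^\infty$,
$$\mathrm{CWCE}^{(k)}=\sup_{|g|\le1}\ \sum_{j,\mathbf i}\mathbb E\Big[F_{i_1}\cdots F_{i_{k-1}}\,g_{j,\mathbf i}(F_j,F_{i_1},\dots,F_{i_{k-1}})\,(\mathbf 1\{Y=j\}-F_j)\Big].\tag{6}$$
Tests that ignore the last index show that this is nondecreasing in $k$. Conditioning on $F$ bounds it by $\mathrm{CE}_1$. This proves (2).

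**Lemma C.1.** *Let $T\colon[0,1]^2\to[-1,1]$ be measurable, with each $T(u,\cdot)$ a polynomial of degree at most $k-1$. Then*
$$\Big|\mathbb E\,T(F_Y,M_Y)-\mathbb E\sum_jF_jT(F_j,M_j)\Big|\le k2^{k-1}\mathrm{CWCE}^{(k)}.$$

*Proof.* Put $d=k-1$ and expand in the Bernstein basis:
$$T(u,t)=\sum_{l=0}^db_l(u)\binom dlt^l(1-t)^{d-l}.$$
A class drawn from $F$ precedes $j$ with probability $M_j$. Hence
$$T(F_j,M_j)=\sum_{i_1,\dots,i_d}F_{i_1}\cdots F_{i_d}\;b_{\#\{c\,:\,i_c\succ j\}}(F_j).$$
For fixed indices, the last factor depends only on $F_j,F_{i_1},\dots,F_{i_d}$. By (6), it suffices to show $|b_l(u)|\le k2^d$.

Write $T(u,\cdot)=\sum_{s\le d}c_sL_s$. Then $\sum_s c_s^2/(2s+1)\le1$, and Cauchy–Schwarz gives $\sum_s|c_s|\le k$. By (5), the Bernstein coefficients of $L_s$ have modulus at most $2^s$. Raising the degree of the basis replaces coefficients by convex combinations, so the claim follows. ∎

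**Lemma C.2.** *There is a law $\nu_k$ satisfying (3) with $\nu_k(\{0\})=\lambda_k$. There is also a polynomial $P$ of degree $k-1$ that is nonincreasing on $(-\infty,0]$ and satisfies*
$$P(0)=1,\qquad 0\le P\le1\text{ on }[0,1],\qquad\int_0^1P=\lambda_k.$$

*Proof.* We use two classical quadrature rules on $[0,1]$ with positive weights [17, 25.4.31–32]. Each has $s-1$ interior nodes $t_i$.

- For $k=2s-1$, the Radau rule has the additional node $0$, with weight $1/s^2$, and is exact up to degree $2s-2$. Take $P(t)=\prod_i(1-t/t_i)^2$.
- For $k=2s$, the Lobatto rule has the additional nodes $0$ and $1$, each with weight $1/(s(s+1))$, and is exact up to degree $2s-1$. Take $P(t)=(1-t)\prod_i(1-t/t_i)^2$.

Let $\nu_k$ be the rule. Since $P$ vanishes at all nodes except $0$, we have $\int_0^1P=\lambda_k$.

It remains to show $P\le1$ on $[0,1]$. Fix $t$ and transport the rule affinely to $[0,t]$ and to $[t,1]$, each time sending $0$ to $t$. As $P\ge0$ there, we get $\lambda_k=\int_0^1P\ge t\lambda_kP(t)+(1-t)\lambda_kP(t)$. ∎

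**Lemma C.3** (cf. [12]). *For $m\ge k$ and $\eta>0$, there is a finitely supported random tuple of positive integers $z_0>\dots>z_{m-1}$ such that*
$$\|\mathrm{law}(z_I)-\mathrm{law}(z_{I'})\|\le\eta$$
*for all $k$-element sets $I,I'\subseteq\{0,\dots,m-1\}$. Subtuples are listed in decreasing order.*

*Proof.* Consider laws on decreasing $m$-tuples from $[N]$. By the minimax theorem, the least possible sum of these norms over all pairs $(I,I')$ equals
$$\max_{|g_{II'}|\le1}\ \min_z\ \sum_{I,I'}\big(g_{II'}(z_I)-g_{II'}(z_{I'})\big).$$
Given $g$, colour each $k$-subset of $[N]$ by its vector of values $g_{II'}$, rounded down to multiples of $\eta/\binom mk^2$. The number of colours is bounded independently of $N$ and $g$. For large $N$, Ramsey's theorem gives an $m$-set whose $k$-subsets all have the same colour. On this set the sum is at most $\eta$. ∎

The next lemma is the main construction. Call a law $\pi$ on $\{0,\dots,m-1\}$ *admissible* if its first $k-1$ moments agree with those of the uniform law on this set.

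**Lemma C.4.** *Let $m\ge\max(k,2)$, let $\pi$ be admissible, and let $0<\varepsilon<1$. Suppose that $n\ge2m$, or that $k=1$ and $n\ge m+1$. Then there is a finitely supported, $k$-wise calibrated model with $n$ classes such that:*

1. *$F_1,\dots,F_m$ always lie in $[(1-\varepsilon)/m,\,1/m]$ and exceed all other entries.*
2. *For each $r<m$, with probability at least $(1-\varepsilon)\pi(r)$, these $m$ entries are distinct and $Y$ has rank $r$.*

*Proof.* **Regarding an approximate solution.** Take $z$ from Lemma C.3. Independently, take a uniform bijection $\rho\colon[m]\to\{0,\dots,m-1\}$ and a rank $r\sim\pi$. Put $x_j=z_{\rho(j)}$ and $J=\rho^{-1}(r)$. Define measures on $\mathbb Z_{\ge0}^m$ by
$$\alpha_j=\mathbb P(x\in\cdot\,,J=j),\qquad\alpha=\sum_j\alpha_j,\qquad\sigma_j=\alpha_j-\alpha/m.$$
We claim that the marginal of $\sigma_j$ on any $k$-set $S\subseteq[m]$ has norm at most $\eta$.

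This marginal equals
$$\mathbb E\big[(\pi(\rho(j))-1/m)\,\mathrm{law}(x_S\mid\rho)\big].$$
Given $\rho$, the vector $x_S$ is $z_{\rho(S)}$ rearranged according to the relative order $\omega$ of $\rho$ on $S$. Replacing $z_{\rho(S)}$ by $z_{\{0,\dots,k-1\}}$ changes the marginal by at most $\eta$. After this replacement, the conditional law depends on $\rho$ only through $\omega$. It therefore suffices to show
$$\mathbb E[\pi(\rho(j))-1/m\mid\omega]=0.$$

Given $\omega$, the set $\rho(S)$ is a uniform $k$-set. If $j\notin S$, then $\rho(j)$ is conditionally uniform. If $j\in S$ and exactly $b$ elements of $\rho(S)$ are smaller than $\rho(j)$, then
$$\mathbb P(\rho(j)=l\mid\omega)=\binom lb\binom{m-1-l}{k-1-b}\Big/\binom mk.$$
In both cases the conditional probability is a polynomial in $l$ of degree at most $k-1$. Admissibility now proves the claim.

**Regarding exact marginals.** Let $E_A$ push a measure forward by setting all coordinates outside $A$ to zero, so that $E_AE_B=E_{A\cap B}$. Define
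$$H=\sum_{|S|\le k}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}E_A.$$
Let $|B|\le k$. In $E_BH$, the inner sum cancels unless $S\subseteq B$. Möbius inversion then gives $E_BH=E_B$.

Hence $\tilde\sigma_j=\sigma_j-H\sigma_j$ has zero marginal on every set of at most $k$ coordinates. Moreover, $\sum_j\tilde\sigma_j=0$ by linearity, and $\|H\sigma_j\|\le3^m\eta$ by the claim.

**Regarding the predictions.** Choose $\theta<1$ with $\theta>\max(1-\varepsilon,\,m/(m+1))$. Choose $\delta>0$ so that $\delta x_j<(1-\theta)/m$ on the finite supports of all the measures above. Set
$$f_j(x)=\theta/m+\delta x_j\qquad(j\le m).$$
If $k=1$, give the remaining mass to class $m+1$. Otherwise set $f_{m+j}(x)=(1-\theta)/m-\delta x_j$ for $j\le m$. Any further classes receive zero. This gives property 1.

**Regarding the joint law.** Put $\tilde\sigma_j=0$ for $j>m$ and
$$\beta(x)=\alpha(x)+m\sum_{j\le m}|(H\sigma_j)(x)|,\qquad w(x,j)=\beta(x)f_j(x)+\theta\tilde\sigma_j(x).$$
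For $j\le m$, the bound $f_j\ge\theta/m$ gives $w(x,j)\ge\theta\alpha_j(x)$. In particular $w\ge0$. We also have $\sum_jw(x,j)=\beta(x)$, and the total mass is $Z\le1+m^23^m\eta$. Let $(X,Y)$ have law $w/Z$. Then
$$\mathbb E\big[(\mathbf 1\{Y=j\}-F_j)\mathbf 1\{X=x\}\big]=\theta\tilde\sigma_j(x)/Z.$$
This vanishes for $j>m$. If $j\le m$, $j\in S$ and $|S|\le k$, then $F_S$ depends on at most $k$ coordinates of $X$, on which $\tilde\sigma_j$ has zero marginal. So the model is $k$-wise calibrated.

Finally, the law of $(X,Y)$ dominates $\theta/Z$ times the law of $(x,J)$. For small $\eta$ we have $\theta/Z\ge1-\varepsilon$, which gives property 2. ∎

We obtain admissible laws as follows:
$$\text{if } U\sim\nu \text{ and } \nu \text{ satisfies (3), then the law of } \mathrm{Bin}(m-1,U) \text{ is admissible.}\tag{7}$$
Indeed, the $i$-th moment of $\mathrm{Bin}(m-1,t)$ is a polynomial in $t$ of degree at most $i$, and a uniform $U$ produces the uniform law on $\{0,\dots,m-1\}$.

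### C.2 Theorem 3.1

**Regarding the upper bounds.** Fix a Borel version $a\colon[0,1]\to[0,1]$. Let $g_j(v)=a(v)-v$ if $v>1/n$ or if $(v,j)=(1/n,1)$. Otherwise let $g_j(v)=0$. Since $F_C=1/n$ forces $C=1$, we always have $g_C(F_C)=a(F_C)-F_C$.

Class-wise calibration gives $\mathbb E\sum_jg_j(F_j)(\mathbf 1\{Y=j\}-F_j)=0$. The term $j=C$ has expectation $\mathrm{TCE}_2^2$. Using $-v\le g_j(v)\le1-v$, we obtain
$$\mathrm{TCE}_2^2=\mathbb E\sum_{j\ne C}g_j(F_j)(F_j-\mathbf 1\{Y=j\})\le\mathbb E\sum_{j\in A}F_j(1-F_j),$$
where $A=\{j\ne C:g_j(F_j)\ne0\}$.

If $F$ is uniform, $A$ is empty. Otherwise at most $n-1$ entries reach $1/n$, so $s=|A|\le n-2$. For $s\ge1$, the mean $v$ of the entries in $A$ is at most $F_C$. Hence $v\le1/(s+1)\le1/2$, and concavity gives
$$\sum_{j\in A}F_j(1-F_j)\le sv(1-v)\le\Big(\frac s{s+1}\Big)^2\le\Big(\frac{n-2}{n-1}\Big)^2.$$

For overconfidence, note that any entry above $1/2$ is the top entry. Class-wise calibration then gives
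$$\mathrm{ACC}\ge\mathbb P(F_Y>1/2)=\mathbb E[F_C\mathbf 1\{F_C>1/2\}]\ge\mathrm{CONF}-1/2.$$

**Regarding sharpness.** For $k=1$, every $\pi$ is admissible. Lemma C.4 with $m=n-1$ and $\pi=\delta_0$ gives $\mathrm{ACC}\ge1-\varepsilon$ and $\mathrm{CONF}\le1/(n-1)$. With $m=2$ and $\pi=\delta_1$, it gives $\mathrm{ACC}\le\varepsilon$ and $\mathrm{CONF}\ge(1-\varepsilon)/2$. Together with (1), this proves the theorem. ∎

### C.3 Corollary 3.2

Use the first example of C.2 with $\varepsilon/3$ in place of $\varepsilon$. Class-wise calibration gives $\mathbb EF_Y=\mathbb E\|F\|_2^2$, and thus
$$\mathrm{BS}=1-\mathbb E\|F\|_2^2.\tag{8}$$
Since all entries are at most $1/(n-1)$, we have $\mathrm{BS}(f)\ge(n-2)/(n-1)$.

With probability at least $1-\varepsilon/3$, the label is the unique maximizer of $F$. A small enough temperature therefore gives $\mathrm{CE}_2^2(h\circ f)\le\mathrm{BS}(h\circ f)\le\varepsilon$. Temperature scaling is injective, so it changes $\mathrm{CE}_2^2$ and $\mathrm{BS}$ by the same amount [1, Proposition 4.5]. This gives the lower bound on $\mathrm{CE}_2^2(f)$. ∎

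### C.4 Proposition 3.3

**Regarding the upper bound.** Draw $Y'$ from $F$, conditionally independently of $Y$. Under class-wise calibration, $F_Y$ and $F_{Y'}$ have the same law. So for every $t$,
$$\mathbb P(F_{Y'}\le t<F_Y)=\mathbb P(F_Y\le t<F_{Y'})\le\mathbb P(Y\ne C).$$
Let $L=\lceil\log n/\log R\rceil$ and $t_i=R^i/n$ for $0\le i<L$. If $Y=C\ne Y'$, then $F_Y>1/n$, and the largest $t_i<F_Y$ satisfies $F_{Y'}\le F_Y/R\le t_i$. With $G=\mathrm{ACC}-\mathrm{CONF}$, a union bound yields
$$G\le\mathbb P(Y=C\ne Y')\le L\,\mathbb P(Y\ne C)\le L(1-G).$$
Thus $G\le L/(L+1)$.

**Regarding the example.** For large $n$, put
$$v_i=\frac{R^{-i}}{\log^2n},\qquad \ell=\Big\lfloor\frac{\log((n-3)v_0)}{\log R}\Big\rfloor,\qquad\theta=1-3Rv_0.$$
Choose one of the following $\ell+1$ types uniformly.

- Type $i<\ell$ has one entry $v_i$, as many entries $v_{i+1}$ as fit, and one remainder entry. Its label law is obtained from the prediction by moving mass $\theta$ from the entries $v_{i+1}$ to the top entry.
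- Type $\ell$ has one entry $Rv_0$, one entry $v_\ell$, as many entries $v_0$ as fit, and one remainder entry. Its label law moves mass $\theta$ from the entries $v_0$ to the entry $v_\ell$.

In each type, the donating entries carry mass at least $\theta$ and the margin is $R$. At most $1/v_\ell+3\le n$ entries are used. Pad with zeros and permute the classes uniformly.

For each class $j$, the signed measure $\mathbb E[(\mathbf 1\{Y=j\}-F_j)\delta_{F_j}]$ equals
$$\frac{\theta}{n(\ell+1)}\Big[\sum_{i<\ell}(\delta_{v_i}-\delta_{v_{i+1}})+\delta_{v_\ell}-\delta_{v_0}\Big]=0.$$
So the model is class-wise calibrated, and $G=\theta\ell/(\ell+1)=1-(1+o(1))\log R/\log n$. ∎

### C.5 Theorem 4.2

Write $\kappa=k2^{k-1}\mathrm{CWCE}^{(k)}$ and $B=\{u\in(0,1]:a(u)>u\}$. For a test $T$, let
$$D(T)=\mathbb E\,T(F_Y,M_Y)-\mathbb E\sum_jF_jT(F_j,M_j).$$

**Regarding underconfidence.** With $P$ from Lemma C.2, define
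$$T^+(u,t)=\frac{\int_{t-u}^tP}{\int_{-u}^0P}\quad\text{for }u\in B,$$
and $T^+(u,\cdot)=0$ otherwise. This is a polynomial in $t$ of degree at most $k-1$. For $y\in[-u,0]$ and $t\in[0,1]$, we have $0\le P(y+t)\le P(y)$. Hence $0\le T^+\le1$.

The denominator is at least $u$, and $T^+(u,0)=\mathbf 1_B(u)$. By (4),
$$\sum_jF_jT^+(F_j,M_j)\le F_C\mathbf 1_B(F_C)+\sum_{j\ne C}\int_{I_j}P\le F_C\mathbf 1_B(F_C)+\lambda_k.$$
On the other hand, $T^+(F_Y,M_Y)\ge\mathbf 1\{Y=C,\,F_C\in B\}$. Therefore
$$\mathbb E(a(F_C)-F_C)_+\le\lambda_k+D(T^+).\tag{9}$$
The left side is at least $\mathrm{ACC}-\mathrm{CONF}$, and $D(T^+)\le\kappa$ by Lemma C.1. This proves the first inequality.

**Regarding the top-label error.** The second inequality is trivial for $k\le3$. Let $k\ge4$ and $s=\lfloor k/2\rfloor$. Let $\zeta_1<\dots<\zeta_s$ be the roots of $L_s$, and put $y_i=\zeta_i/(1-\zeta_i)$ and $u_0=y_1$.

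By (5), the $y_i$ are the roots of $\sum_l(-1)^l\binom sl^2y^l$. Thus $\sum_iy_i^{-1}=s^2$ and $\sum_iy_i^{-2}=s^2(s^2+2s-1)/2$. Since $u_0$ is the smallest root,
$$u_0\le\frac{\sum_iy_i^{-1}}{\sum_iy_i^{-2}}=\frac2{s^2+2s-1}\le\frac8{k^2}.$$

The increasing affine map from $[0,1]$ onto $[-u_0,1]$ sends the $\zeta_i$ to points $0=t_1<\dots<t_s$. Define
$$W(t)=c\,t\prod_{i\ge2}(t-t_i)^2,$$
with $c>0$ chosen so that $\int_0^1W=u_0$. Its degree is $2s-1\le k-1$. Orthogonality gives $\int_{-u_0}^1W=0$.

Put $Q(u)=-\int_{-u}^0W$, so that $Q(u_0)=u_0$. The function $-W(-u)$ increases for $u>0$. Hence $Q(u)/u$ increases, and $Q(u)\ge u$ for $u\ge u_0$. Define
$$T^-(u,t)=-\frac1{Q(u)}\int_{t-u}^tW\quad\text{for }u\ge u_0,\ u\notin B,$$
and $T^-(u,\cdot)=0$ otherwise. For $t\in[0,1]$ the integral lies in $[-Q(u),u_0]$, so $|T^-|\le1$.

We have $T^-(u,t)\le0$ for $t\in[u,1]$. Consequently $T^-(F_Y,M_Y)\le\mathbf 1\{Y=C,\,F_C\notin B\}$. We also have
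$$\sum_jF_jT^-(F_j,M_j)\ge F_C\mathbf 1\{F_C\notin B\}-u_0.$$
Indeed, if $F_C<u_0$, the left side is zero. Otherwise the term $j=C$ equals $F_C\mathbf 1\{F_C\notin B\}$, and by (4) the other terms sum to at least $-\sum_{j\ne C}\int_{I_j}W\ge-u_0$. It follows that
$$\mathbb E(F_C-a(F_C))_+\le u_0-D(T^-).\tag{10}$$

The two tests are supported on disjoint sets of $u$, so $|T^+-T^-|\le1$. Adding (9) and (10) and applying Lemma C.1 gives
$$\mathrm{TCE}_1\le\lambda_k+u_0+\kappa\le12/k^2+\kappa.$$

**Regarding the underconfident example.** Let $m=\lfloor n/2\rfloor$. If $m\le k$, then $\lambda_k\le1/k\le1/m$, and any calibrated model suffices. Otherwise apply (7) to $\nu_k$. This gives an admissible $\pi$ with $\pi(0)\ge\lambda_k$. Lemma C.4 yields $\mathrm{ACC}\ge(1-\varepsilon)\lambda_k$ and $\mathrm{CONF}\le1/m$.

**Regarding the overconfident example.** Now let $s=\lceil k/2\rceil$, and let $U$ follow the $s$-point Gauss–Legendre rule on $[0,1]$, which satisfies (3). Write its nodes as $\zeta_i=\sin^2(\vartheta_i/2)$, and set $\vartheta_{s+1}=\pi$ and $\zeta_{s+1}=1$. The inequalities of Bruns and of Markov–Stieltjes [16, Theorems 6.21.2 and 3.41.1] state that
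$$\frac{2i-1}{2s+1}\,\pi\le\vartheta_i\le\frac{2i}{2s+1}\,\pi,\qquad\mathbb P(U\le\zeta_i)\le\zeta_{i+1}\qquad(1\le i\le s).$$
The first gives $\zeta_1\ge(k+2)^{-2}$ and $\vartheta_{i+1}\le4\vartheta_i$, hence $\zeta_{i+1}\le16\zeta_i$. The second then gives $\mathbb P(U\le t)\le16t$ for all $t\ge0$.

Put $N=6(k+2)^2$ and $m=N+1$. The admissible law from (7) gives rank zero the probability
$$\mathbb E(1-U)^N\le\mathbb Ee^{-NU}\le16\int_{6/N}^\infty Nte^{-Nt}\,dt=\frac{112e^{-6}}N<\frac{0.28}N.$$
Since $N\ge54$, we have $1/m>0.98/N$. Lemma C.4 with $\varepsilon\to0$ gives
$$\sup(\mathrm{CONF}-\mathrm{ACC})\ge\frac{0.7}N>\frac1{9(k+2)^2}.\qquad∎$$

### C.6 Theorem 4.3

**Regarding necessity.** For $i\le k-1$, apply Lemma C.1 to $T(u,t)=2^{-i}\,\mathbb E(t+\xi u)^i$. Under $k$-wise calibration, it gives
$$\mathbb EV^i=\mathbb E\sum_j\int_{M_j}^{M_j+F_j}t^i\,dt=\frac1{i+1}.$$
These identities pass to weak limits on $[0,1]$.

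**Regarding sufficiency.** Let $\nu$ satisfy (3). Apply Lemma C.4 with $\pi$ from (7), $n=2m$ and $\varepsilon=1/m$. The law of the rank $r$ of $Y$ is within total variation distance $1/m$ of $\pi$. On the event $r<m$,
$$(1-1/m)\,r/m\le V\le(r+1)/m.$$
As $m\to\infty$, the law of $\mathrm{Bin}(m-1,U)/m$ converges weakly to $\nu$. Hence so does the law of $V$. ∎

### C.7 Proposition 4.5

**Regarding the upper bound.** By (1) and (8), $\mathrm{CE}_2^2\le1-\mathbb E\|F\|_2^2\le1-1/n$.

**Regarding the example.** We use additive secret sharing. For each $S\subset[n]$ of size $n-2$, choose a nonzero $h_S\in\mathbb R^n$ that vanishes on $S$ and has coordinate sum zero. Choose rapidly increasing lengths, so that $(b_S)\mapsto\sum_Sb_Sh_S$ is injective for $b_S\in\{0,\dots,n-1\}$. Draw the $b_S$ independently and uniformly, and let $J\in[n]$ be congruent to $\sum_Sb_S$ modulo $n$.

Fix $\theta\in(0,1)$. Choose $q\in\mathcal P_n$ with all entries above $\theta/n$ and with unique largest entry $q_1$. For small $\delta>0$, the prediction $F=q+\delta\sum_Sb_Sh_S$ always has these two properties, and it determines $J$. Set
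$$\mathbb P(Y=j\mid F)=F_j+\theta\big(\mathbf 1\{J=j\}-1/n\big).$$

The vector $F_S$ depends only on $(b_{S'})_{S'\ne S}$. The variable $J$ is uniform and independent of these. Hence the model is $(n-2)$-wise calibrated. Since $C=1$ always, it also has $\mathrm{TCE}_1=0$. Finally, $\mathrm{CE}_2=\theta\sqrt{1-1/n}$, and we let $\theta\to1$. ∎
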